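\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the power theorem for edge-count tests\\
in $k$ high-dimensional samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To compare $k$ high-dimensional samples, Shi (2021) counts the between-sample
edges of a greedy Hamiltonian path and combines the counts in a minimum or a
weighted sum. The main theorem there states that both tests have power tending
to one. We give a short proof from one observation: the path cannot step twice
in the same direction between two separated samples. The argument treats every
$k$ at once and uses no total costs, covariances or limit distributions. For
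the minimum test it gives the whole theorem. For the weighted sum test the
printed statement is false: the power can tend to zero for normal data with the
recommended weights. Our proof covers that test when all weighted pairs of
samples differ. When some samples share a distribution, we give a necessary and
sufficient condition for its consistency.
\end{abstract}

\section{Introduction}

Comparisons of several populations often involve far more variables than
subjects. The two data sets analyzed by \citet{Shi21} are typical.

\textbf{Tumor data:} Five tumor types are compared through 20,531 gene
expression levels, measured on 801 patients.

\textbf{Imaging data:} The periods before, during and after a stimulus are
compared through 120 brain images, each with tens of thousands of pixels.

A distribution-free way to make such comparisons is to draw a short path
through the pooled observations and count how often it passes from one sample
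to another.

\subsection{Problems}

The justification of this method is Theorem 4 of \citet{Shi21}, which we call
the power theorem. It rests on Theorem 3 of that paper, by which two different
samples are joined by at most two edges. Two matters need care. The path is
built greedily, so it need not minimize the total cost. Also, when $k>2$, the
other samples may interleave with the two being compared, and neither of the
two need occupy one stretch of the path. We look for an argument that is
affected by neither matter.

\subsection{Literature review}

The run test of \citet{WW40} was carried to spanning trees by \citet{FR79} and
to Hamiltonian paths by \citet{BMG14}, who proved two-sample consistency as the
dimension grows. \citet{SBG20} treated more general costs. For $k$ samples,
\citet{Shi21} expands the total cost of a two-sample path, argues from its
minimization, and states that the same analysis applies for larger $k$. The
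null behavior is obtained from a list of moment identities and two normal limit
theorems. Example 1 below shows that minimizing the total cost cannot give the
two-edge bound under the stated assumptions.

The closest argument we know for the greedy path is Lemma J.1 of
\citet{GDRG26}. If the edges inside a group precede \emph{all} other edges, the
greedy rule first builds a path on that group, and the group stays consecutive.
This is already short and settles two samples. It does not apply to a general
pair among $k$ samples. For instance, with centered normal samples of variances
$1$, $2$ and $3$, neither of the last two has the cheapest edges.
\citet{GSBG26} prove two-sample consistency for a greedy cycle.

Our two devices have older relatives. Comparing two equally directed steps is
the pattern of the 2-opt move \citep{Cr58}. Bounding the cost between two nodes
from below by the cheaper of their outgoing steps is familiar from the
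worst-case analysis of traveling salesman heuristics; see \citet{RSL77} and,
for the analysis of greedy rules, \citet{Fr79} and \citet{OM84}. Gluing
neighbors together is a standard way to count permutations, and moments of runs
go back to \citet{WW40} and \citet{Mo40}. We claim neither device as new.

\subsection{Contributions}

\begin{itemize}
\item[1.] We prove the two-edge bound for any pair among $k$ samples by
inspecting a single decision of the greedy rule. The other samples never enter,
so there is no induction on $k$ and no ordering of the samples.

\item[2.] We deduce the power theorem from this bound, one variance and
Markov's inequality. One argument serves both statistics, with normal or exact
critical values. The complete proof is in
Sections \ref{p:mom}--\ref{p:power}.

\item[3.] We show that the weighted sum half of the printed theorem is false,
and we give a sharp replacement. The remaining proofs concern only this
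correction and the meaning of one assumption.
\end{itemize}

Throughout, $k\geq2$ is fixed and limits are taken as $d\to\infty$. The
observations $\bm X_1,\ldots,\bm X_N\in\mathbb R^d$ are identified with the
nodes $1,\ldots,N$, which are partitioned into samples $G_1,\ldots,G_k$. Sample
$G_m$ has size $n_m$, distribution $F_m$ and parameter $\bm\theta_m$, and
$g_t=m$ means $t\in G_m$. The sizes may depend on $d$. A pair of samples is
\emph{tied} if $\bm\theta_m=\bm\theta_\ell$ and \emph{distinct} otherwise; this
status does not depend on $d$.

Section 2 defines the tests, Section 3 states the results on power, and
Section 4 discusses extensions. The Appendix contains all proofs.

\section{Edge-count statistics}

The null hypothesis is $\bm\theta_1=\cdots=\bm\theta_k$. For a path $\Pa$
through all nodes and disjoint node sets $A,B$, let $S_\Pa(A,B)$ be the number
of its edges with one end in each set.

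Each edge $st$ has a symmetric cost $\C(s,t)$. Following \citet{BMG14} and
\citet{Shi21}, examine the edges from cheapest to most expensive, and keep an
edge unless it would create a cycle or a node of degree three. The kept edges
form a single path $\Pa^*$, since an edge joining the ends of two remaining
pieces would have been kept. The tests compare $\Pa^*$ with a random path.

\begin{lemma}\label{mom}
Let $\Pa$ be a uniformly random ordering of the $N$ nodes. For $m\neq\ell$, the
mean and variance of $S_\Pa(G_m,G_\ell)$ are
\[
\mu_{m,\ell}=\frac{2n_mn_\ell}{N},\qquad
\sigma_{m,\ell}^2=\mu_{m,\ell}
\Big(1-\frac{n_m+n_\ell-\mu_{m,\ell}}{N-1}\Big)\leq\mu_{m,\ell}\leq N.
\]
\end{lemma}

These values agree with properties 3 and 5 in Lemma 1 of \citet{Shi21}. We
derive them by a single count.

\subsection{Weighted sum statistic}

For weights $w_{m,\ell}\geq0$, not all zero, the weighted sum in centered form
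is
\[
\bar Z_\Pa=\sum_{m<\ell}w_{m,\ell}Y_{m,\ell},\qquad
Y_{m,\ell}=S_\Pa(G_m,G_\ell)-\mu_{m,\ell}.
\]
The weights are either constants or \emph{standardized}, that is,
$w_{m,\ell}=1/\sigma_{m,\ell}$ on a chosen set of pairs and zero elsewhere. The
second choice is the one recommended by \citet{Shi21}.

\subsection{Minimum statistic}

With the same weights, the minimum statistic is
\[
\underline Z_\Pa=\min_{m<\ell}w_{m,\ell}Y_{m,\ell}.
\]
Fix $0<\alpha<1$. Each test rejects when its statistic, evaluated at $\Pa^*$,
falls below an $\alpha$-quantile $q$ of a reference distribution. The exact
reference takes $\Pa$ uniformly at random. The normal reference, used by
\citet{Shi21}, replaces $(Y_{m,\ell})$ by a centered normal vector with the
same covariance matrix.\footnote{Theorem 2 of that paper prints the thresholds
for the minimum as $xw_{m,\ell}$. The definition of the statistic requires
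$x/w_{m,\ell}$.} Our results hold for both references, and whether or not the
test rejects at equality.

\section{Power}

We use two of the five assumptions of \citet{Shi21} and keep their labels.
There are constants $c_{m,\ell}=c_{\ell,m}$ such that:
\begin{itemize}
\item[A4.] $\max_{s\neq t}|\C(s,t)-c_{g_s,g_t}|\to0$ in probability.
\item[A5.] $c_{m,\ell}>\min(c_{m,m},c_{\ell,\ell})$ for every distinct pair.
\end{itemize}
Symmetry (A2) is part of our definition of a cost. Positivity (A1) and the
triangle inequality (A3) are not needed.

In \citet{Shi21}, A4 is written as an error $O_p(d^{-1/2})$ for each cost
together with $N/\sqrt d\to0$, and it is used through the uniform convergence
above, which is displayed there as its consequence. If the mean squared errors
are $O(1/d)$, this follows from Chebyshev's inequality and a union bound of
order $N^2/d$. Some such control of the tails must be intended: if $O_p$ means
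only that each rescaled error is tight, the theorems fail
(Section \ref{p:tight}).

The key fact is deterministic.

\begin{lemma}\label{step}
Let $A$ and $B$ be disjoint node sets. If every edge inside $A$ is cheaper than
every edge between $A$ and $B$, then $S_{\Pa^*}(A,B)\leq2$, whatever the
remaining costs are.
\end{lemma}

It gives Theorem 3 of \citet{Shi21} at once.

\begin{theorem}\label{two}
Under A4 and A5, with probability tending to one,
$S_{\Pa^*}(G_m,G_\ell)\leq2$ for all distinct pairs.
\end{theorem}

\textbf{Example 1.} Take two samples of size $n\geq2$, with costs $1$ inside
$G_1$, $2$ inside $G_2$, and $1.2$ between them. These satisfy A1--A5. The
greedy path has exactly two between-sample edges, so the bound is attained. A
path with $S$ between-sample edges has $n-S/2+O(1)$ edges inside each sample,
and hence total cost $3n-0.3S+O(1)$. A shortest path therefore has $S=2n-O(1)$.
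Thus Theorem \ref{two} depends on the path being greedy.

\medskip
From now on, let $N\to\infty$ and $n_m/N\to p_m>0$ for every $m$. By
Lemma \ref{mom},
\[
\sigma_{m,\ell}^2/N\to2p_mp_\ell\{(1-p_m)(1-p_\ell)+p_mp_\ell\}>0,
\]
so the positive standardized weights all have the same order. A common factor
in the weights changes neither test. We may therefore assume that
\begin{equation}\label{w}
\max_{m<\ell}w_{m,\ell}=1,\quad
\text{and each weight is zero or bounded away from zero.}
\end{equation}
Nothing else about the weights is used.

\begin{theorem}[Power theorem]\label{power}
Assume A4 and A5, and let $w_{i,j}>0$ for some distinct pair $(i,j)$.
\begin{itemize}
\item[(a)] The power of the minimum test tends to one.
\item[(b)] The power of the weighted sum test tends to one if every pair with
positive weight is distinct. This includes $k=2$, and any $k$ when all the
parameters differ.
\end{itemize}
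\end{theorem}

Theorem 4 of \citet{Shi21} asserts (b) without its proviso. Its proof takes the
weighted sum to decrease under the alternative. However, tied samples are
pushed together when they separate from the others, so their count increases.
To measure this effect, let $N_m$ be the total size of the samples with
parameter $\bm\theta_m$, and put
\[
\nu_{m,\ell}=\begin{cases}2n_mn_\ell/N_m,&(m,\ell)\text{ tied},\\
0,&(m,\ell)\text{ distinct},\end{cases}
\qquad D=\sum_{m<\ell}w_{m,\ell}(\mu_{m,\ell}-\nu_{m,\ell}).
\]
Assumptions A4 and A5 do not determine how tied samples mix. For this we use
the usual sampling model, which also makes the permutation reference valid
under the null hypothesis:
\begin{itemize}
\item[E.] The observations are independent, tied samples have the same
distribution, $\C(s,t)$ is a common function of $(\bm X_s,\bm X_t)$, and edges
of equal cost are examined in uniformly random order.
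\end{itemize}

\begin{theorem}\label{sum}
Under A4, A5 and E, the power of the weighted sum test tends to one if and only
if $D/\sqrt N\to\infty$. It tends to zero if $D/\sqrt N\to-\infty$.
\end{theorem}

With equal weights on all pairs, $D=\sum_m n_m^2(1/N_m-1/N)$. This is positive
and of order $N$ under every alternative, so that test is consistent.
Standardized weights can fail.

\medskip
\textbf{Example 2.} Draw ten samples of size $n$ from $N_d(\bm0,\mathbb I)$ and
one of size $10n$ from $N_d(\bm1,\mathbb I)$, all independently. Let $d=N^3$
and $\C(s,t)=d^{-1/2}\|\bm X_s-\bm X_t\|_2$, and standardize all the weights.
The limiting cost $c$ is $\sqrt2$ within a distribution and $\sqrt3$ between
the two. Moreover $\E(\C-c)^2\leq\E(\C^2-c^2)^2/c^2=O(1/d)$. So E and every
hypothesis of Theorem 4 of \citet{Shi21} hold.

The 45 tied pairs have $\mu=n/10$, $\nu=n/5$ and $\sigma^2\leq n/10$. The 10
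distinct pairs have $\mu=n$, $\nu=0$ and $\sigma^2\sim n/2$. Hence
\[
\sum_{m<\ell}\frac{\mu_{m,\ell}-\nu_{m,\ell}}{\sigma_{m,\ell}}
\leq\{10+o(1)\}\sqrt{2n}-45\sqrt{n/10}
=\{\sqrt{200}-\sqrt{202.5}+o(1)\}\sqrt n .
\]
The normalization \eqref{w} multiplies this by a factor of order $\sqrt n$, so
$D/\sqrt N\to-\infty$. The power of the weighted sum test tends to \emph{zero},
while that of the minimum test tends to one.

\section{Discussion}

The power theorem compares two orders of magnitude. A distinct pair loses order
$N$ edges, while the critical values have order at most $\sqrt N$.

Two extensions need no new idea. First, with standardized weights the minimum
test needs only $n_in_j/N\to\infty$ in place of positive limiting proportions.
Indeed, without rescaling the weights, Section \ref{p:power} gives $q=O(1)$ and,
with probability tending to one,
$\underline Z_{\Pa^*}\leq(2-\mu_{i,j})/\sqrt{\mu_{i,j}}\to-\infty$. Second,
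Theorems \ref{two} and \ref{power} hold for an exactly shortest path if A5 is
strengthened to $2c_{m,\ell}>c_{m,m}+c_{\ell,\ell}$, the condition of
\citet{SBG20}. In display \eqref{path} below, reversing the stretch from $a'$
to $b$ would then shorten the path.

\section{Appendix}

\subsection{Proof of Lemma \ref{mom}}\label{p:mom}

An \emph{arrow} is an ordered pair $(a,b)$ with one node in each of $G_m$ and
$G_\ell$. It \emph{occurs} if $b$ immediately follows $a$. Then
$S=S_\Pa(G_m,G_\ell)$ counts how many of the $2n_mn_\ell$ arrows occur. Gluing
$a$ to $b$ shows that an arrow occurs in $(N-1)!$ orderings, so
$\E S=2n_mn_\ell/N=\mu$.

Exactly $n_m+n_\ell$ arrows start at $a$, end at $b$, or equal $(b,a)$. None of
these can occur as a second arrow along with $(a,b)$. Gluing twice shows that
each of the others occurs with $(a,b)$ in $(N-2)!$ orderings. Thus
\[
\E\{S(S-1)\}=\frac{N\mu\,(N\mu-n_m-n_\ell)}{N(N-1)}.
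\]
Adding $\mu-\mu^2$ gives the variance, and $\mu\leq n_m+n_\ell\leq N$ gives the
bounds. \done

\subsection{Proof of Lemma \ref{step} and Theorem \ref{two}}\label{p:step}

Read $\Pa^*$ from one end, and suppose that it steps from $A$ to $B$ twice:
\begin{equation}\label{path}
\Pa^*=(\ldots,a,a',\ldots,b,b',\ldots),\qquad a,b\in A,\quad a',b'\in B.
\end{equation}
The edge $ab$ was examined before both $aa'$ and $bb'$. At that moment $a$ and
$b$ had degree at most one, and they were not connected, because the only route
between them in $\Pa^*$ uses $aa'$. So $ab$ was kept, which contradicts
\eqref{path}. Hence there is at most one step from $A$ to $B$. Reading from the
other end gives at most one from $B$ to $A$, and Lemma \ref{step} follows.

For a distinct pair, A5 lets us assume $c_{m,m}<c_{m,\ell}$. By A4, the lemma
applies to $A=G_m$ and $B=G_\ell$ with probability tending to one. There are
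finitely many pairs, so Theorem \ref{two} follows. \done

\subsection{Proof of Theorem \ref{power}}\label{p:power}

Under either reference, both statistics are at most
$\sum_{m<\ell}|Y_{m,\ell}|$ in absolute value. By Lemma \ref{mom}, this sum has
mean at most $k^2\sqrt N$. Markov's inequality gives
\begin{equation}\label{q}
|q|\leq\frac{k^2\sqrt N}{\min(\alpha,1-\alpha)}.
\end{equation}
On the event of Theorem \ref{two}, the observed statistic in either (a) or (b)
is at most $k^2-w_{i,j}\mu_{i,j}$. Since $\mu_{i,j}\sim2p_ip_jN$ and $w_{i,j}$
is bounded away from zero, this is eventually below $q$. \done

\subsection{Proof of Theorem \ref{sum}}

Orient $\Pa^*$ by a fair coin. Fix a tied pair $(m,\ell)$, and let $H$ be the
set of the $N_m$ nodes with parameter $\bm\theta_m$. By E, permuting the nodes
of $H$ does not change the law of $\Pa^*$. Deleting all other nodes therefore
leaves a uniformly random ordering of $H$. The deletion changes the count
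between $G_m$ and $G_\ell$ by at most the number of path edges with exactly one
end in $H$. By Theorem \ref{two}, that number is at most $k^2$ with probability
tending to one. Lemma \ref{mom}, applied to $H$, now gives
$S_{\Pa^*}(G_m,G_\ell)=\nu_{m,\ell}+O_p(\sqrt N)$. The same holds for distinct
pairs by Theorem \ref{two}, so
\begin{equation}\label{drift}
\bar Z_{\Pa^*}=-D+O_p(\sqrt N).
\end{equation}
With \eqref{q}, this proves that the power tends to one if
$D/\sqrt N\to\infty$ and to zero if $D/\sqrt N\to-\infty$.

For necessity, pass to a subsequence on which $D/\sqrt N$ is bounded above.
Some tied pair $(m,\ell)$ has positive weight, since otherwise $D$ would be
positive and of order $N$. Cut the path into consecutive blocks of four nodes,
ignoring any remainder. Let $K$ be the number of blocks whose sample labels
read $mm\ell\ell$ or $m\ell m\ell$. With probability tending to one,
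$N_m/4-O(1)$ blocks lie in $H$. Given the positions of $H$, each of these has
such labels with probability bounded away from zero. So $\E K\geq2\delta N$ for
some $\delta>0$ and all large $d$. As $K\leq N$, we get
$P(K\geq\delta N)\geq\delta$.

Swapping the middle nodes of such a block interchanges the two patterns. It
changes the $(m,\ell)$ count by two and no other between-sample count.
Condition on the path up to these swaps. By E, the $2^K$ possible paths are
equally likely. Hence
\[
\bar Z_{\Pa^*}=Z_0+w_{m,\ell}R,
\]
where $Z_0$ and $K$ are fixed by the conditioning and $R$ is a sum of $K$
independent fair signs. Since $\E R^2\leq N$, \eqref{drift} gives a constant
$L$ such that $Z_0\geq-L\sqrt N$ and $K\geq\delta N$ hold together with
probability at least $\delta/2$. On this event, \eqref{w}, \eqref{q} and the
de Moivre--Laplace theorem bound the conditional probability of
$w_{m,\ell}R>q+L\sqrt N$ away from zero. The test then fails to reject with
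probability bounded away from zero. \done

\subsection{Why A4 is read uniformly}\label{p:tight}

Take two samples of size $n\to\infty$, with $N/\sqrt d\to0$. Let each
observation record its sample and an independent tag, uniform on
$\{1,\ldots,M\}$ with $M=\lceil\sqrt n\rceil$. Within a sample the cost is
$3/2$. Between samples it is $1$ for equal tags and $2$ otherwise. All costs
lie in $[1,2]$, so A1--A3 hold. Each cost equals its limit, $3/2$ or $2$, with
probability at least $1-1/M$. So A5 holds, and each error is $O_p(d^{-1/2})$ in
the sense of tightness.

Let $u_r$ and $v_r$ count the nodes with tag $r$ in the two samples, and stop
the greedy rule after the edges of cost $1$. Two nodes with tag $r$, from
opposite samples and of degree below two, must now be connected. Thus either
all nodes with tag $r$ in one sample have degree two, or the nodes with tag $r$
form a single path. In both cases at least $2\min(u_r,v_r)-1$ of their edges
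were kept. Therefore
\[
S_{\Pa^*}(G_1,G_2)\geq N-M-\sum_r|u_r-v_r|=N-o_p(N),
\]
because $\E\sum_r|u_r-v_r|\leq\sqrt{2nM}$. The null mean is $N/2$, so by
\eqref{q} both tests have power tending to zero.

\end{document}
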